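# Profile empirical likelihood for median regression with missing responses: critical dimension and exact coverage error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A median regression with $d$ parameters and responses missing at random is considered, $m$ being the expected number of observed responses. A confidence set for one linear combination of the parameters is obtained by profiling the empirical likelihood of the least absolute deviations scores. Wilks' theorem is shown to hold if and only if $d^2/m\to0$. For $\log m\ll d\ll\sqrt m$, the set overcovers by the exact order $(d^2/m)^{1/3}$, whereas the error of the normal approximation is $O(d/\sqrt m)$. For Gaussian covariates, a critical value $c$ acts as $c+9\{c^2d^2/(4\pi m)\}^{1/3}$, and this formula involves neither the error density nor the missingness mechanism. For $\sqrt m\ll d\ll m$, the set is empty with probability tending to one.

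*Keywords:* empirical likelihood; median regression; missing at random; nuisance parameters; coverage accuracy; spherical spin glass.

## 1. Introduction

Regression studies often record many covariates, lose some of the responses, and end with a question about a single number, such as one coefficient or the value to be imputed at a given covariate. If the errors can have heavy tails, the empirical likelihood (EL) of Owen (1990), built on the least absolute deviations (LAD) scores, is a natural tool. It requires neither moments of the errors nor an estimate of their density.

Ciuperca (2010) obtains the chi-squared limit (Wilks' theorem) of this statistic for the whole parameter of a nonlinear model of fixed dimension with missing responses. Her simulations favour EL over the normal approximation. For inference on a single number, the other parameters are removed by minimising the statistic. We ask how many parameters can be removed in this way, and whether the advantage in accuracy survives.

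In fixed dimension, profile EL is studied by Qin and Lawless (1994) and Chen and Cui (2006) for smooth scores. Molanes López et al. (2009) prove its chi-squared limit for non-smooth scores. Chen and Hall (1993) and Whang (2006) obtain higher-order accuracy for quantiles by smoothing.

In growing dimension, Hjort et al. (2009) and Chen et al. (2009) treat the whole parameter, and Leng and Tang (2012) profile smooth equations of slowly growing dimension. Chang et al. (2021) note that the usual analysis of the profile ratio does not extend to high dimension, and modify the equations. Critical dimensions for smooth profile likelihoods are given by Andresen and Spokoiny (2014). For the LAD estimator itself, He and Shao (2000) prove normality when $d^3/n\to0$ up to logarithms, and Portnoy (2012) gives a nearly root-$n$ normal approximation in fixed dimension. We know of no earlier determination of the critical dimension for profile EL with discontinuous scores.

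In this paper the regression function is linear in its $d$ parameters, and $m$ is the expected number of complete cases. We prove that $d^2/m\to0$ is necessary and sufficient for Wilks' theorem, with no logarithmic gap. We also find the leading term of the coverage error below this threshold. For $d\gg\log m$ it is of larger order than the error of the normal approximation, so profiling reverses the ranking of the two methods.

The exponent $1/3$ has a simple explanation. Moving the nuisance parameter by $s/\sqrt m$ costs $s^2$ and reverses about $s\sqrt m$ signs. In the best direction, these reversals lower the standardised score by about $(sd/\sqrt m)^{1/2}$. The balance gives $(d^2/m)^{1/3}$. This is the mechanism of cube-root asymptotics (Kim and Pollard, 1990; see Janson et al., 2010, for its role in second-order terms). As $d$ grows, the constant becomes the ground state energy of a spin glass.

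Section 2 gives the model and the assumptions. Section 3 states the general results, and Section 4 computes the constant for Gaussian covariates. Section 5 concludes. All proofs are in Section 6.

## 2. Notations and model

Let $(X_i,\varepsilon_i,\delta_i)$ be independent copies of $(X,\varepsilon,\delta)$, and
$$Y_i=X_i^\top\beta^0+\varepsilon_i,\qquad X_i\in\mathbb R^d,\quad i=1,\dots,n.\tag{1}$$
The response is observed when $\delta_i=1$ and missing when $\delta_i=0$. The parameter of interest is $\theta^0=a^\top\beta^0$, for a given $a\ne0$. Put
$$N=\sum_i\delta_i,\qquad m=nP(\delta=1),\qquad A=E[XX^\top\mid\delta=1].$$
The dimension $d\ge2$, the vector $a$ and the law of $(X,\delta)$ may change with $n$. Throughout, $m\to\infty$ and $d/m\to0$. The density $f$ and the constant $K$ below are fixed.

**(H1)** $\varepsilon$ is independent of $(X,\delta)$. It has median zero and a Lipschitz density $f$ with $f(0)>0$.

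**(H2)** $A$ is invertible, and $E[\exp\{(y^\top X)^2/K\}\mid\delta=1]\le2$ whenever $y^\top Ay=1$.

**(H3)** There are $p\ge d-K$ vectors $y_1,\dots,y_p$, orthonormal for $A$, such that given $\delta=1$ the vector $(y_j^\top X)_{j\le p}$ has a density bounded by $K^d$.

Normal, Laplace and Cauchy errors satisfy (H1). No smoothness of $P(\delta=1\mid X)$ is assumed. Assumption (H3) allows an intercept and is used only for lower bounds.

With $g_i(\beta)=\delta_i\operatorname{sign}(Y_i-X_i^\top\beta)X_i$ and $\operatorname{sign}0=0$, the EL statistic in dual form and its quadratic approximation are
$$l_n(\beta)=2\sup_\lambda\sum_i\log(1+\lambda^\top g_i),\qquad l_n^*(\beta)=\Big(\sum_i g_i\Big)^{\!\top}\Big(\sum_i g_ig_i^\top\Big)^{-}\Big(\sum_i g_i\Big).\tag{2}$$
The profile statistic is
$$\ell_n(\theta)=\inf\{l_n(\beta):a^\top\beta=\theta\},$$
and the confidence set is $\{\theta:\ell_n(\theta)\le c\}$. All results also hold with $l_n^*$ in place of $l_n$.

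Let $\hat\beta$ be the complete-case LAD estimator, and $\tilde\beta$ the LAD estimator under $a^\top\beta=\theta^0$. Ties are broken lexicographically. The normal approximation uses
$$W_n=\frac{4f(0)^2(a^\top\hat\beta-\theta^0)^2}{a^\top(\sum_i\delta_iX_iX_i^\top)^{-1}a}.$$
We write $\Phi$ and $H$ for the distribution functions of $\mathcal N(0,1)$ and $\chi^2(1)$, and $|\cdot|$ for the Euclidean norm.

**Reduced form.** Incomplete cases do not contribute to these statistics, and $P(|N-m|>m^{3/4})\le m^{-1/2}$. Conditioning on $(\delta_i)$, we may therefore work with a deterministic number $N\sim m$ of independent complete cases. After an affine change of parameter and a change of scale,
$$\beta^0=0,\qquad A=I,\qquad a=e_1,\qquad f(0)=1/2.$$
Denote the resulting covariates by $x_1,\dots,x_N$, and set $z_i=e_1^\top x_i$ and $V_0=e_1^\perp$. Define
$$D=d+\log N,\qquad r=D/N,\qquad\tau=D^2/N,$$
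$$L(b)=\sum_i|\varepsilon_i-x_i^\top b|,\qquad S(b)=\sum_i\operatorname{sign}(\varepsilon_i-x_i^\top b)\,x_i.\tag{3}$$
Note that $-S(b)$ belongs to the subdifferential $\partial L(b)$.

We minimise $L(b)+t\sqrt N\,b_1$ over a subspace $V$ in two cases:

- $V=V_0$ and $t=0$, with minimiser $\tilde b$;
- $V=\mathbb R^d$ and $t$ in a fixed bounded set, with minimiser $\hat b^t$.

The symbol $\hat b$ stands for either minimiser. Let $h$ be the set of indices of its zero residuals, $s_i$ the signs of its residuals, and $\rho_i$ their absolute values. Finally, put
$$T=N^{-1/2}e_1^\top S(\tilde b),\qquad F_s(v)=P\{s(\varepsilon-v)>0\}\quad(s=\pm1).$$

## 3. Asymptotic properties

Three lemmas on the reduced form come first. The first is a conditional form of the exact density of Koenker and Bassett (1978).

**Lemma 3.1.** *Assume (H1), and fix $(x_i)$ such that the criterion is coercive on $V$. Almost surely $|h|=\dim V$. Given $h$ and $(s_i)$, the estimator $\hat b$ has a density on $V$ proportional to*
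$$p(b)=\prod_{i\in h}f(x_i^\top b)\prod_{i\notin h}F_{s_i}(x_i^\top b).\tag{4}$$
*Given also $\hat b$, the $\rho_i$, $i\notin h$, are independent, with densities $f(x_i^\top\hat b+s_i\rho)/F_{s_i}(x_i^\top\hat b)$ on $\rho>0$.*

**Lemma 3.2.** *Assume (H1) and (H2). Let $r_0=C_0\sqrt r$, with $C_0$ a large constant. With probability $1-O(1/N)$:*

*(i) every $\zeta\in\partial L(b)$ with $|b|>r_0$ satisfies $\zeta^\top b\ge\sqrt{ND}\,|b|$; in particular the criterion is coercive and $|\hat b|\le r_0$;*

*(ii) $\sum_{i\in h}|w^\top x_i|\le CD$ for all unit vectors $w$;*

*(iii) for all $|u|,|u'|\le2r_0$,*
$$|S(\hat b+u)-S(\hat b+u')+N(u-u')|\le C\sqrt{ND}\,(|u-u'|+r)^{1/4}(|u|+|u'|+r)^{1/4}.$$

**Lemma 3.3.** *Assume (H1), (H2) and $\tau\to0$. Uniformly for bounded $t$,*
$$\sup_v\big|P(\sqrt N\,\hat b^t_1+t\le v)-\Phi(v)\big|\le C\sqrt\tau,\qquad|P(T\le t)-\Phi(t)|\le C\sqrt\tau.$$

In the theorems, statements about $c$ are uniform on compact subsets of $(0,\infty)$. The first theorem concerns the two statistics that are not profiled.

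**Theorem 3.1.** *Assume (H1), (H2) and $d^2/m\to0$. Then both $P(W_n\le c)$ and $P(l_n(\tilde\beta)\le c)$ equal $H(c)+O\{(d+\log m)/\sqrt m\}$.*

To describe the effect of profiling, let $\nu(y)=E[z_1^2\,|x_1^\top y|]$. Let $G$ be the centred Gaussian process on $V_0$ with covariance
$$d^{-1}\{\nu(y)+\nu(y')-\nu(y-y')\},$$
which is a mixture of Brownian covariances. Set
$$\Gamma_n=E\sup_{y\in V_0}\{2G(y)-|y|^2\}.\tag{5}$$
This number does not depend on the law of the errors.

**Theorem 3.2.** *Assume (H1), (H2) and $d^2/m\to0$.*

*(i) $P(\ell_n(\theta^0)\le c)=H(c)+O\big[\{(d+\log m)^2/m\}^{1/3}\big]$.*

*(ii) If $d/\log m\to\infty$, then*
$$P(\ell_n(\theta^0)\le c)=H(c)+\{\Gamma_n\,c^{2/3}H'(c)+o(1)\}\,(d^2/m)^{1/3}.\tag{6}$$
*The sequence $\Gamma_n$ is bounded. Under (H3), $\liminf\Gamma_n>0$.*

For larger $d$ a second effect appears: no value of $\beta$ balances the signs well enough.

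**Theorem 3.3.** *Assume (H1)–(H3) and $d/\log m\to\infty$. With probability tending to one,*
$$\inf_{\beta\in\mathbb R^d}l_n(\beta)\ge C^{-1}\min(d^2/m,\sqrt d).$$

**Corollary 3.1.** *Under (H1)–(H3), $\ell_n(\theta^0)$ converges in law to $\chi^2(1)$ if and only if $d^2/m\to0$. If $d^2/m\to\infty$, then for each $c$ the confidence set is empty with probability tending to one.*

**Remark 1.** Subtracting $\inf_\beta l_n(\beta)$, as in Qin and Lawless (1994), does not move the threshold. By Lemma 3.2(ii) and (15) below, this infimum is $O(\sqrt\tau)$ with probability $1-O(1/N)$ when $\tau\to0$. So (6) also holds for the difference. Since (6) holds along every sequence of models, a diagonal argument shows that under (H3) the difference overcovers in the limit when $d^2/m$ tends to a sufficiently small positive constant.

## 4. Special case of Gaussian covariates

**(H4)** $X$ is Gaussian, $E[XX^\top]$ is invertible, and $P(\delta=1)$ is bounded away from zero.

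A constant coordinate is allowed, and $\delta$ may depend on $X$ in any way. Let $B$ be Lévy's Brownian motion on $\mathbb R^k$, the centred Gaussian process with $B(0)=0$ and $E\{B(y)-B(y')\}^2=|y-y'|$.

**Lemma 4.1.** *As $k\to\infty$, $k^{-1/2}E\max_{|y|=1}B(y)\to(27/2)^{1/4}$.*

**Theorem 4.1.** *Assumption (H4) implies (H2) and (H3). If (H1) and (H4) hold, $d/\log m\to\infty$ and $d^2/m\to0$, then*
$$P(\ell_n(\theta^0)\le c)=H(c)+\{9+o(1)\}\,H'(c)\Big(\frac{c^2d^2}{4\pi m}\Big)^{1/3}.\tag{7}$$

Since (7) holds conditionally on $N$ and uniformly in $c$, it gives a correction with nothing to estimate.

**Corollary 4.1.** *Under the same assumptions, the critical value $c-9\{c^2d^2/(4\pi N)\}^{1/3}$ gives coverage $H(c)+o\{(d^2/m)^{1/3}\}$.*

**Remark 2.** Suppose that $X$ is centred Gaussian and independent of $\delta$. Then $(z_i)$ is independent of the signs at $\tilde b$, so $T$ is exactly $\mathcal N(0,1-(d-1)/N)$. The score of interest thus remains asymptotically standard normal for all $d=o(m)$, far beyond the point where profile EL fails.

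## 5. Conclusion

At the 95% level, the leading term in (7) is about $0.28\,(d^2/m)^{1/3}$. It falls below one percentage point only when $m$ exceeds roughly $23{,}000\,d^2$. These figures evaluate the asymptotic formula and are not simulation results.

Theorem 3.1 suggests a simple remedy: evaluate EL at the restricted LAD estimator instead of minimising it. This lowers the order of the error and still needs no density estimate.

The proofs use linearity in $\beta$ and the independence of errors and covariates. The limit law when $d^2/m$ tends to a positive constant is not identified here.

## 6. Appendix: proofs

We work in the reduced form, with $N$ large. Constants $C$ do not depend on $n$ and may change from line to line. Standard inequalities for sub-Gaussian vectors and for Gaussian and Rademacher processes are used by name; see Ledoux and Talagrand (1991) and Vershynin (2018).

By (H2), with probability $1-O(1/N)$,
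$$\max_i|x_i|\le C\sqrt D,\qquad\Big\|N^{-1}\sum_ix_ix_i^\top-I\Big\|\le C\sqrt r,\qquad|S(0)|\le C\sqrt{ND}.\tag{8}$$
By (H1) and (H2), the map $b\mapsto ES(b)$ is $CN$-Lipschitz and
$$ES(b)=-Nb+O(N|b|^2).\tag{9}$$
Since the errors have a density, almost surely at most $\dim V$ residuals vanish at any point of $V$.

### Proof of Lemma 3.1

The selected minimiser is an extreme point of the set of minimisers. Hence the projections on $V$ of the $x_i$, $i\in h$, span $V$, and they form a basis.

The criterion is convex and piecewise linear. So a point is the selected minimiser if and only if its directional derivative is nonnegative on $V$ and positive in the lexicographically negative directions. This derivative is
$$u\mapsto\sum_{i\in h}|x_i^\top u|-\sum_{i\notin h}s_ix_i^\top u+t\sqrt N\,u_1,$$
which involves neither the point nor the $\rho_i$.

Thus a pair $(h,s)$ either cannot occur, or occurs exactly when
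$$\varepsilon_i=x_i^\top b\quad(i\in h),\qquad\varepsilon_i=x_i^\top b+s_i\rho_i\quad(i\notin h)$$
for some $b\in V$ and $\rho_i>0$. This change of variables has a constant Jacobian, which proves both claims. ∎

### Proof of Lemma 3.2

*Step 1: a deterministic centre.* For a set $I$ of indices, let $S_I$ be the corresponding part of $S$, and $\bar S_I=S_I-ES_I$. Define
$$J_I(b)=\sup_{|w|\le1,\ |u|\le r}\ \sum_{i\in I}|w^\top x_i|\,\mathbf 1\{|\varepsilon_i-x_i^\top b|\le|x_i^\top u|\},$$
$$\Omega_I(b)=\frac{J_I(b)}D+\sup_{|u|,|u'|\le1}\frac{|\bar S_I(b+u)-\bar S_I(b+u')|}{\sqrt{ND}\,(|u-u'|+r)^{1/4}(|u|+|u'|+r)^{1/4}}.$$
The index $I$ is omitted for the whole sample. We claim that, for each fixed $b$ and $I$,
$$P(\Omega_I(b)\ge Cv)\le e^{-vD},\qquad v\ge1.\tag{10}$$

For $J_I$ we use PAC-Bayesian smoothing (Catoni, 2007). Fix $w$, and let $\Xi(u)$ be the sum defining $J_I$. Since $f$ is bounded, (H2) gives $Ee^{\Xi(u)}\le e^{CN|u|}$.

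Let $\gamma$ be an independent $\mathcal N(0,r^2I/D)$ vector. For each $i$, the inequality $|x_i^\top(u+\gamma)|\ge|x_i^\top u|$ has probability at least $1/2$. The Donsker–Varadhan inequality therefore gives, for all $|u|\le r$,
$$\tfrac12\Xi(u)\le E_\gamma\Xi(u+\gamma)\le D/2+\log E_\gamma e^{\Xi(\gamma)}.$$
Hence $E\exp\{\frac12\sup_u\Xi(u)\}\le e^{D/2}Ee^{CN|\gamma|}\le e^{CD}$. The supremum over $u$ is a seminorm in $w$, so a $1/2$-net of the sphere yields
$$P(J_I(b)>CvD)\le e^{-vD}.\tag{11}$$

Next, a summand $\zeta$ of $w^\top\{S_I(b')-S_I(b'')\}$ satisfies $E\zeta^2e^{|\zeta|}\le C|b'-b''|$. Bernstein's inequality and the same net give
$$P\Big(|\bar S_I(b')-\bar S_I(b'')|>Cv\sqrt{ND(|b'-b''|+r)}\Big)\le e^{-vD}.\tag{12}$$

Consider the $O(\log N)$ radii $R=2^kr\le2$, with $k\ge0$. For $0\le j\le k$, take a $2^{-j}R$-net of the ball of centre $b$ and radius $R$, with at most $(3\cdot2^j)^d$ points. Replacing $v$ by $Cv(j+1)$, apply (12) to all pairs of points of levels $j$ and $j+1$, and apply (11) to all points of level $j=k$. All these bounds hold together with probability at least $1-e^{-vD}$.

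Within distance $r$ of a point $b'$, the function $\bar S_I$ differs from $\bar S_I(b')$ by at most $2J_I(b')+CD$. Thus, if $|u|,|u'|\le R$ and $|u-u'|\le2^{1-j}R$, chaining bounds the increment by
$$Cv\sum_{i\ge j}(i+1)\sqrt{ND\,2^{-i}R}\le Cv\sqrt{ND}\,(2^{-j}R)^{1/4}R^{1/4}.$$
Taking $k$ minimal and then $j\le k$ maximal proves (10).

*Step 2: proof of (i).* By (8) and (10), with probability $1-O(1/N)$ we have $|\bar S(b)|\le C\sqrt{ND}$ on the unit ball. By (9), $-b^\top S(b)\ge\sqrt{ND}\,|b|$ when $|b|=r_0$, if $C_0$ is large. Monotonicity of $\partial L$ along rays gives the first assertion. The others follow because $|t|<\sqrt D$.

*Step 3: a small-ball bound.* Let $p=\dim V$, let $\Pi$ be the projection on $V$, and suppose $|b|\le r_0$ and $|I|\ge N/3$. A summand of $\Pi S_I(b)$ has covariance at least $\frac12$ times the identity, and bounded third moments in every direction. Its characteristic function $\varphi$ therefore satisfies $|\varphi(\omega)|\le e^{-|\omega|^2/8}$ for $|\omega|\le1/C_1$, with some $C_1\ge1$.

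By Esseen's inequality with a product of Fejér kernels, a cube of side $q\ge C_1\sqrt p$ contains $\Pi S_I(b)$ with probability at most
$$(Cq)^p\int_{|\omega|_\infty\le1/q}|\varphi(\omega)|^{|I|}\,d\omega\le(Cq/\sqrt N)^p.$$
A ball of radius $R\ge p$ is covered by $C^p$ cubes of side $C_1R/\sqrt p$. Hence
$$\sup_{\zeta\in V}P(|\Pi S_I(b)-\zeta|\le R)\le(CR/\sqrt{Np})^p.\tag{13}$$

*Step 4: the random centre.* Take an $r$-net of $\{b\in V:|b|\le r_0\}$ with at most $(C\sqrt{N/D})^p$ points, and let $b'$ be the net point nearest to $\hat b$.

By optimality, $\Pi(\sum_i\sigma_ix_i-t\sqrt Ne_1)=0$ for some $\sigma_i\in[-1,1]$ equal to $s_i$ off $h$. The number $\sigma_i$ can differ from the sign at $b'$ only if the $i$th residual vanishes on the segment $[b',\hat b]$. Therefore
$$|\Pi(S(b')-t\sqrt Ne_1)|\le2J(b').$$

Split the sample into halves $I_1,I_2$, and suppose that $\max\{\Omega_{I_1}(b'),\Omega_{I_2}(b')\}\in[j,j+1)$. Then at some net point two things happen: one half has $\Omega\ge j$, and $\Pi S$ lies in a fixed ball of radius $4(j+1)D$. Apply (10) to that half and, conditionally on it, (13) to the other. For large $j$, the union over the net has probability at most
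$$2\big(Cj\sqrt{D/p}\big)^pe^{-jD/C}\le(Cj)^De^{-jD/C}.$$
The sum over $j\ge j_0$ is at most $e^{-D}\le1/N$ if the constant $j_0$ is large. Thus $\Omega(b')\le2j_0$ with probability $1-O(1/N)$.

This gives (ii), since the sum there is at most $J(b')$. It also gives (iii), since the remainder in (9) is $O(D)$ at the points concerned. ∎

### Proof of Lemma 3.3

We apply Stein's method to the density (4). Let $\mathcal X$ be the event that the criterion is coercive and $\max|x_i|\le C\sqrt D$. It depends only on the covariates.

On $\mathcal X$, for $|b|\le2r_0$, all $|x_i^\top b|$ are $O(\sqrt\tau)$. Put $\phi=2f-1$, a Lipschitz function with $\phi(0)=0$. Near zero,
$$(\log F_s)'(v)=-s-v-s\phi(v)+O(v^2).$$
Optimality gives $|\sum_{i\notin h}s_iz_i-t\sqrt N|\le\sum_{i\in h}|z_i|$. Hence
$$N^{-1/2}\partial_1\log p(b)=-(\sqrt N\,b_1+t)+\Delta(b),$$
where
$$\sqrt N|\Delta(b)|\le C\sum_{i\in h}|z_i|+2r_0\Big|\sum_iz_ix_i-Ne_1\Big|+C\sum_i|z_i|(x_i^\top b)^2+\Big|\sum_is_iz_i\phi(x_i^\top b)\Big|.\tag{14}$$

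At $b=\hat b$, on $\mathcal X\cap\{|\hat b|\le2r_0\}$, each term has expectation $O(D)$:

- The first is handled by Lemma 3.2(ii). On the exceptional event it is at most $CD^{3/2}$.
- For the second, $E|\sum_i z_ix_i-Ne_1|\le C\sqrt{Nd}$.
- For the third, centring and using the Frobenius norm gives $E\|\sum_i|z_i|x_ix_i^\top\|\le CN+Cd\sqrt N\le CN$.
- In the fourth, replace $s_i$ by the Rademacher variable $\operatorname{sign}\varepsilon_i$. By the contraction principle, the supremum over $|b|\le2r_0$ then has expectation at most $Cr_0\sqrt{Nd}$. For $i\notin h$, the two signs differ only if $\rho_i\le|x_i^\top\hat b|$, an event of conditional probability at most $C|x_i^\top\hat b|$ by Lemma 3.1. So the expected cost of the replacement is bounded by the first and third terms.

Let $\psi$ solve $\psi'(w)-w\psi(w)=\mathbf 1\{w\le v\}-\Phi(v)$, with $|\psi|\le1$ and $|\psi'|\le1$. Let $\chi$ be a $1/r_0$-Lipschitz cutoff, equal to $1$ on $|b|\le r_0$ and to $0$ on $|b|\ge2r_0$. Write $Z=\sqrt N\,\hat b_1+t$. Integrating the $b_1$-derivative of $\psi(\sqrt Nb_1+t)\chi(b)p(b)$, conditionally on $(x_i)$, $h$ and $(s_i)$, we get
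$$E\big[\mathbf 1_{\mathcal X}\,\chi\,\{\psi'(Z)-Z\psi(Z)\}\big]=-E\big[\mathbf 1_{\mathcal X}\,\psi(Z)\{\chi\Delta+N^{-1/2}\partial_1\chi\}\big]=O(\sqrt\tau).$$
Since $\mathbf 1_{\mathcal X}\chi(\hat b)=1$ with probability $1-O(1/N)$, the first claim follows.

For the second, optimality of $\tilde b$ provides a subgradient $-\sqrt N\,T'e_1\in\partial L(\tilde b)$. Here $T'$ is the rank score statistic of Gutenbrunner and Jurečková (1992), and $|T'-T|\le C\sqrt\tau$ by Lemma 3.2(ii).

As $-t\sqrt Ne_1\in\partial L(\hat b^t)$, monotonicity gives $(T'-t)\,\hat b^t_1\ge0$. By the first claim,
$$P(T'\le t)\ge\Phi(t)-C\sqrt\tau,\qquad P(T'\ge t)\ge1-\Phi(t)-C\sqrt\tau.$$
Using these bounds at $t\pm C\sqrt\tau$ completes the proof. ∎

### Proof of Theorems 3.1 and 3.2(i)

We work on the events of (8) and Lemma 3.2. Put $Q(b)=|S(b)|^2/N$. For any fixed $c'>0$, uniformly in $b$,
$$\min\{l_n(b),c'\}=\min\{Q(b),c'\}+O(\sqrt\tau).\tag{15}$$

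Indeed, at most $d$ residuals vanish, so $N^{-1}\sum_i g_ig_i^\top=I+O(\sqrt\tau)$. This proves (15) for $l_n^*$. For bounded $\lambda$, Taylor's formula gives
$$2\sum_i\log(1+N^{-1/2}\lambda^\top g_i)=2N^{-1/2}\lambda^\top S(b)-|\lambda|^2+O(\sqrt\tau).$$
If $Q(b)\le c'$, this concave function is negative on the sphere $|\lambda|=2\sqrt{c'}+1$. Its maximum is therefore attained inside, and equals $Q(b)+O(\sqrt\tau)$. If $Q(b)>c'$, take $\lambda=\sqrt{c'}\,S(b)/|S(b)|$. This proves (15).

By Lemma 3.2(ii), the projection of $S(\tilde b)$ on $V_0$ has norm $O(D)$, so $Q(\tilde b)=T^2+O(\tau)$. By (8), $W_n=N(\hat b_1^0)^2\{1+O(\sqrt r)\}$. Theorem 3.1 now follows from Lemma 3.3.

For the profile statistic, Lemma 3.2(i) gives $Q(b)\ge D\to\infty$ when $|b|>r_0$. So only the points $\tilde b+u$ with $u\in V_0$ and $|u|\le2r_0$ matter. Write
$$u=\tau^{1/6}N^{-1/2}y,\qquad U(y)=\tau^{-1/3}N^{-1/2}\{S(\tilde b+u)-S(\tilde b)+Nu\}.$$
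Lemma 3.2(iii) becomes
$$|U(y)-U(y')|\le C(|y-y'|+\tau^{1/3})^{1/4}(|y|+|y'|+\tau^{1/3})^{1/4}.\tag{16}$$
In particular, $|U(y)|\le C(1+|y|)^{1/2}$.

The first coordinate of $N^{-1/2}S(\tilde b+u)$ is $T+\tau^{1/3}U_1(y)$. Its projection on $V_0$ is $-\tau^{1/6}y+O\{\tau^{1/3}(1+|y|)^{1/2}\}$. Therefore
$$Q(\tilde b+u)=T^2+\tau^{1/3}\big[2TU_1(y)+|y|^2+O\{\tau^{1/6}(1+|y|^2)\}\big].\tag{17}$$
The bracket is at least $-C(1+T^2)$, and it is $O(\tau^{1/6})$ at $y=0$. With (15), this gives
$$\{T^2\le c-C\sqrt\tau\}\subset\{\ell_n(\theta^0)\le c\}\subset\{T^2\le c+C\tau^{1/3}\}.\tag{18}$$
Lemma 3.3 yields Theorem 3.2(i). ∎

The next lemma adapts the interpolation used for spin glass universality by Carmona and Hu (2006). Its useful feature is that the maximum over $y$ stands outside the sum over $i$.

**Lemma 6.1.** *Let $\mathcal Y$ be finite. Let $\xi=\sum_i\xi_i$ be a sum of independent vectors with coordinates $\xi_i(y)=a_i\{\mathbf 1_{E_i(y)}-p_i(y)\}$, where $a_i\in\mathbb R$ and $p_i(y)=P(E_i(y))$. Let $\gamma$ be a centred Gaussian vector whose covariances differ from those of $\xi$ by at most $\eta$. If $\Psi(w)=(\sum_yc_ye^{w_y})^\mu$, with $c_y>0$ and $|\mu|\le1$, then*
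$$|\log E\Psi(\xi)-\log E\Psi(\gamma)|\le C\eta+C\max_y\sum_i|a_i|^3e^{6|a_i|}p_i(y).$$

*Proof.* Let $\langle\cdot\rangle_w$ be the average with weights proportional to $c_ye^{w_y}$. Differentiation and Hölder's inequality give
$$\sum_{y,y'}|\partial_y\partial_{y'}\Psi|\le3\Psi,\qquad|\Psi'''(w)[v_1,v_2,v_3]|\le C\Psi(w)\sum_j\langle|v_j|^3\rangle_w.$$
Moving $w$ by at most $|a_i|$ in each coordinate changes the product of $\Psi$ and any normalised weight by a factor at most $e^{3|a_i|}$.

Take $\gamma$ independent of $\xi$. For $0<s<1$ put $w=\sqrt s\,\xi+\sqrt{1-s}\,\gamma$ and $w^i=w-\sqrt s\,\xi_i$. Gaussian integration by parts gives
$$\frac d{ds}E\Psi(w)=\frac1{2\sqrt s}\sum_iE\Psi'(w)[\xi_i]-\frac12E\operatorname{tr}\{\Psi''(w)\operatorname{Cov}\gamma\}.$$

Let $\xi_i'$ be an independent copy of $\xi_i$. Expand $\Psi'$ around $w^i$, use the independence of $w^i$ and $\xi_i$, and then move $\Psi''$ back to $w$. This shows that $s^{-1/2}E\Psi'(w)[\xi_i]$ differs from $E\Psi''(w)[\xi_i',\xi_i']$ by at most
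$$Ce^{3|a_i|}E\big[\Psi(w^i)\langle|\xi_i|^3+|\xi_i'|^3\rangle_{w^i}\big]\le C|a_i|^3e^{6|a_i|}E\big[\Psi(w)\langle p_i\rangle_w\big].$$
Sum over $i$, divide by $E\Psi(w)$, and integrate in $s$. ∎

### Proof of Theorem 3.2(ii)

Here $D\sim d\to\infty$.

*Step 1: the Gaussian process.* Since $\nu(y)\le C|y|$, Dudley's bound gives, for $\kappa\le R$,
$$E\sup\{|G(y)-G(y')|:\ |y|,|y'|\le R,\ |y-y'|\le\kappa\}\le C(\kappa R)^{1/4}.\tag{19}$$
On the ball of radius $R$, the variances are $O(R/d)$. Gaussian concentration on dyadic shells then shows that $\Gamma_n\le C$. It also shows that, for bounded $t$ and large fixed $R$, restricting to $|y|\le R$ changes $E\sup_y\{2tG(y)-|y|^2\}$ by $o(1)$. By homogeneity of $\nu$, the unrestricted expectation is $\Gamma_n|t|^{4/3}$.

Under (H3), a volume bound gives $P(|x_1|^2\le d/C)\to0$. Hence the quadratic form $y\mapsto Ez_1^2(x_1^\top y)^2$ on $V_0$ has trace at least $d/C$. Its eigenvalues are bounded, so it is at least $|y|^2/C$ on a subspace of dimension at least $d/C$. On that subspace,
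$$\nu(y)\ge\frac{\{Ez_1^2(x_1^\top y)^2\}^2}{Ez_1^2|x_1^\top y|^3}\ge|y|/C.$$
Sudakov's inequality gives $E\sup_{|y|\le R}G(y)\ge\sqrt R/C$. Choosing $R$ small, we get $\Gamma_n\ge1/C$.

*Step 2: reduction to a net.* Fix $\epsilon>0$ and $t_0=\sqrt c+1$. For $|T|\le t_0$, the infimum of (17) can be restricted to $|y|\le R$, with $R$ a large constant. We shall prove that, outside an event of probability $O(N^{-1/2})$, $|T|\le t_0$ implies
$$\Big|\sup_{|y|\le R}\{-2TU_1(y)-|y|^2\}-\Gamma_n|T|^{4/3}\Big|\le6\epsilon.\tag{20}$$
By (16) and (19), the ball can be replaced by a deterministic net $\mathcal Y$ with $\log|\mathcal Y|\le Cd$, at a cost $\epsilon$ for $U_1$ and $\epsilon$ for $G$. Constants may now depend on $\epsilon$.

By Lemma 3.2(ii), almost surely for $y\in\mathcal Y$,
$$U_1(y)=U^\circ(y)+O(\tau^{1/6}),\qquad U^\circ(y)=-2\tau^{-1/3}N^{-1/2}\sum_{i\notin h}s_iz_i\mathbf 1\{\rho_i<s_ix_i^\top u\}.$$

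*Step 3: conditional moments.* Let $\mathcal F$ be generated by $(x_i)$, $h$, $(s_i)$ and $\tilde b$. By Lemma 3.1, the summands of $U^\circ$ are independent given $\mathcal F$. Since $x_i^\top\tilde b$ and $x_i^\top u$ are $O(\sqrt\tau)$, the indicators have conditional probabilities
$$p_i(y)=\tau^{1/6}N^{-1/2}(s_ix_i^\top y)_+\{1+O(\sqrt\tau)\}.$$
Thus $U^\circ$ has conditional mean $-2\tau^{-1/6}M_1(y)+O(\tau^{1/3})$ and conditional covariance $4D^{-1}M_2(y,y')\{1+O(\sqrt\tau)\}$, where
$$M_1(y)=\frac1N\sum_is_iz_i(s_ix_i^\top y)_+,\qquad M_2(y,y')=\frac1N\sum_iz_i^2\min\{(s_ix_i^\top y)_+,(s_ix_i^\top y')_+\}.$$

Replace $s_i$ by $\operatorname{sign}\varepsilon_i$ in these averages. The two differ only if $|\varepsilon_i|\le C\sqrt\tau$. By Chebyshev's inequality, with probability $1-O(N^{-1/2})$,
$$N^{-1}\sum_i(z_i^2+z_i^4)\mathbf 1\{|\varepsilon_i|\le C\sqrt\tau\}\le C\sqrt\tau,\qquad N^{-1}\sum_iz_i^6e^{2|z_i|}\le C.$$
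By the Cauchy–Schwarz inequality and (8), the replacement costs $O(\tau^{1/4})$.

The new averages have independent terms. Their expectations are $\frac12Ez_1x_1^\top y=0$ and $\frac14\{\nu(y)+\nu(y')-\nu(y-y')\}$. Truncating $z_i$ at $\log N$ changes these by $O(1/N)$, and changes the sample with probability $O(1/N)$. The truncated terms are sub-Gaussian with constant $C\log^2N$. A union bound over $\mathcal Y^2$ gives deviations $O(\sqrt r\log^2N)=o(\tau^{1/6})$.

Consequently, on an event in $\mathcal F$ of probability $1-O(N^{-1/2})$, uniformly on the net, $U^\circ$ has conditional mean $o(1)$ and its conditional covariance is that of $G$ plus $o(1/d)$.

*Step 4: comparison.* For a constant $\Lambda$, set
$$\Theta(v)=(\Lambda d)^{-1}\log\sum_{y\in\mathcal Y}\exp\{\Lambda d\,(-2Tv_y-|y|^2)\}.$$
If $\Lambda$ is large, $\Theta(v)$ is within $\epsilon$ of $\max_y(-2Tv_y-|y|^2)$.

Apply Lemma 6.1 conditionally on $\mathcal F$, with
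$$a_i=4\Lambda d\,T\tau^{-1/3}N^{-1/2}s_iz_i=O(\tau^{1/6}|z_i|),\qquad\gamma=-2\Lambda d\,TG.$$
By Step 3, $\eta=o(d)$. By the Cauchy–Schwarz inequality,
$$\sum_i|a_i|^3e^{6|a_i|}p_i(y)\le C\tau^{2/3}\sqrt N=C\tau^{1/6}D=o(d).$$
Together with Gaussian concentration for $\Theta(G)$, this gives, for fixed $|\mu|\le1$,
$$\log E\big[\exp\{\mu\Lambda d\,(\Theta(U^\circ)-E_G\Theta(G))\}\mid\mathcal F\big]\le C\mu^2d+o(d).$$
Take $\mu$ small, of either sign. Markov's inequality shows that $|\Theta(U^\circ)-E_G\Theta(G)|\le\epsilon$, except with conditional probability $2e^{-d/C}=o(1/N)$. This proves (20).

*Step 5: coverage.* By (18), only the values $T^2=c+O(\tau^{1/3})$ remain to be considered. By (15), (17) and (20), outside an event of probability $O(N^{-1/2})$, the event $\{\ell_n(\theta^0)\le c\}$ lies between the two events
$$\{T^2\le c+\tau^{1/3}(\Gamma_nc^{2/3}\pm7\epsilon)\}.$$
Apply Lemma 3.3, whose error is $o(\tau^{1/3})$, and let $\epsilon\to0$. ∎

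### Proof of Theorem 3.3 and Corollary 3.1

We use the following result of Bobkov and Chistyakov (2014). If $k$ independent vectors in $\mathbb R^p$ have densities bounded by $M$, their sum has a density bounded by $M(e/k)^{p/2}$.

Work on the events of (8) and Lemma 3.2(i), and suppose $|S(b)|\le\kappa d$ for some $b$, where $\kappa<1$. The closure of the set of points with the same residual signs as $b$ is a polyhedron containing no line. It has a vertex $b_h$, which interpolates a set $h$ of $d$ observations with invertible design matrix $X_h$. No other residual vanishes at $b_h$, so
$$S(b)=S_{h^c}(b_h)+\sum_{i\in h}\sigma_ix_i\qquad\text{for some }\sigma\in\{-1,0,1\}^h.$$
Since $-S(b)\in\partial L(b_h)$, Lemma 3.2(i) gives $|b_h|\le r_0$.

We bound the probability of this configuration for fixed $(h,\sigma)$. Given $X_h$, the density of $b_h$ is at most $\|f\|_\infty^d|\det X_h|$. Moreover $E(\det X_h)^2=d!$, because $A=I$. Since $D\le2d$,
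$$P(X_h\text{ is invertible},\ |b_h|\le r_0)\le(C\sqrt{d/N})^d.$$

Given the observations in $h$, the summands of $S_{h^c}(b_h)$ are independent. Their projections on the subspace of (H3) have densities at most $2K^d$. So $S_{h^c}(b_h)$ falls in a given ball of radius $\kappa d$ with probability at most $C^d(\kappa\sqrt{d/N})^p$. The union over $(h,\sigma)$ has probability at most
$$\binom Nd3^dC^d\kappa^p(d/N)^{(d+p)/2}\le C^d\kappa^{d-K}N^{K/2}.$$
This tends to zero for a small fixed $\kappa$. Hence $\inf_b|S(b)|\ge\kappa d$ with probability tending to one.

By (8), this gives $l_n^*(b)\ge\kappa^2d^2/(2N)$ for every $b$. For $l_n$, take $\lambda=\eta S(b)/|S(b)|$, where
$$\eta=\min\{\kappa d/(4N),\ 1/(2\max_i|x_i|)\}.$$
Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we obtain $l_n(b)\ge2\eta\kappa d-4N\eta^2\ge\eta\kappa d$. This proves the theorem.

In the corollary, sufficiency is Theorem 3.2(i). If $d^2/m$ stays away from zero along a subsequence, then $\ell_n(\theta^0)$ exceeds a positive constant with probability tending to one along it. This excludes a $\chi^2(1)$ limit. If $d^2/m\to\infty$, the lower bound of the theorem tends to infinity, so the confidence set is empty with probability tending to one. ∎

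### Proof of Lemma 4.1

We use the ground state formula for spherical spin glasses (Jagannath and Tobasco, 2017; see also Chen and Sen, 2017). Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. Let $B_\xi$ be the centred Gaussian process on the unit sphere of $\mathbb R^k$ with covariance $\xi(y^\top y')$. Then
$$\lim_{k\to\infty}k^{-1/2}E\max B_\xi=\frac12\inf_\varphi\Big\{\xi'(0)\varphi(0)+\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)\Big\},\tag{21}$$
where $\varphi$ ranges over the continuous, nonnegative, nonincreasing, concave functions on $[0,1]$. By rotation invariance, the linear term of $\xi$ acts as an external field of squared strength $\xi'(0)$.

On the sphere, $B$ has covariance $1-2^{-1/2}+\xi(y^\top y')$, with
$$\xi(q)=2^{-1/2}(1-\sqrt{1-q}),\qquad\xi''(q)=2^{-5/2}(1-q)^{-3/2}.$$
The constant part does not affect the expected maximum, and $\xi$ has nonnegative Taylor coefficients.

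We first minimise the functional in (21) for this $\xi$. At $q_0=2/3$ we have $\xi'(q_0)=q_0\xi''(q_0)$. Put $\varphi_*(q)=\xi''(\max(q,q_0))^{-1/2}$. This function is admissible, and it has the full replica symmetry breaking form found by Chen and Sen.

The inequality $1/\varphi\ge2/\varphi_*-\varphi/\varphi_*^2$ and an integration by parts bound the expression in braces from below by
$$2\int_0^1\frac1{\varphi_*}-\int_0^{q_0}\{\xi'(q)-q\,\xi''(q_0)\}\,d\varphi(q).$$
The last integrand is nonnegative, because the convex function $\xi'$ lies above its tangent at $q_0$. Since $d\varphi\le0$, the expression is at least $2\int_0^11/\varphi_*$, with equality at $\varphi_*$. The right side of (21) is therefore
$$\int_0^1\frac1{\varphi_*}=2^{-5/4}\big(2\cdot3^{-1/4}+4\cdot3^{-1/4}\big)=(27/2)^{1/4}.$$

Now apply (21) to the Taylor polynomial $\xi_P$ of degree $P$. Its value is at most the one just found. For any $\epsilon>0$ and large $P$, we have $\xi_P''\ge(1-\epsilon)\xi''$ on $[0,1-\epsilon]$. The same argument then bounds the value from below by $(1-\epsilon)\int_0^{1-\epsilon}1/\varphi_*$.

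Finally, the independent remainder process, of covariance $\xi-\xi_P$, has variance tending to zero as $P\to\infty$, and its increments have variance at most $|y-y'|$. By Dudley's bound, its expected supremum norm divided by $\sqrt k$ tends to zero uniformly in $k$. ∎

### Proof of Theorem 4.1

Let $x$ be the covariate in reduced coordinates under its unconditional Gaussian law. Put $\|y\|_0^2=E(x^\top y)^2$ and $\varpi=P(\delta=1)$.

Clearly $\varpi|y|^2\le\|y\|_0^2$. Conversely, the Gaussian bound $P(|x^\top y|\le\eta\|y\|_0)\le C\eta$ gives $\|y\|_0\le C|y|$. Assumption (H2) follows. For (H3), take an orthonormal basis of $\{y:Ex^\top y=0\}$. The corresponding projections of $x$ are Gaussian with covariance at least $\varpi I$, and conditioning on $\delta=1$ multiplies their density by at most $1/\varpi$.

It remains to show that $\Gamma_n\to9(4\pi)^{-1/3}$. The variables $\omega_1=\delta(e_1^\top x)^2/\varpi$ and $\omega_2=\delta/\varpi$ have mean one and bounded variance, and
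$$\nu(y)=E\omega_1|x^\top y|,\qquad|y|^2=E\omega_2(x^\top y)^2.$$
If $(y_j)$ is $\|\cdot\|_0$-orthonormal in $\{y\in V_0:Ex^\top y=0\}$, the $x^\top y_j$ are independent standard normal variables. Bessel's inequality gives
$$\sum_j\operatorname{Cov}(\omega_1,|x^\top y_j|)^2+\sum_j\operatorname{Cov}(\omega_2,(x^\top y_j)^2)^2\le C.$$
Take a maximal such family in which each member has one of the two covariances larger than $\epsilon$ in absolute value. It has at most $C/\epsilon^2$ members. Its $\|\cdot\|_0$-orthogonal complement in that space is a subspace $V_\epsilon$ of bounded codimension, on which
$$\nu(y)=\{\sqrt{2/\pi}+O(\epsilon)\}\,|y|.$$

Restricting (5) to $V_\epsilon$ changes it by $o(1)$. To see this, restrict first to $|y|\le R$, and write $y=y'+y''$ with $y'\in V_\epsilon$ and $y''\perp V_\epsilon$. By (19), $y''$ can be confined to a net of bounded size, at an arbitrarily small cost. For each such $y''$, the process $y'\mapsto G(y'+y'')-G(y'')$ has the law of $G$ on $V_\epsilon$. Also $|y|\ge|y'|$ and $E|G(y'')|=O(d^{-1/2})$. By Gaussian concentration, maximising over the net adds only $O(d^{-1/2})$.

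On $V_\epsilon$, the Sudakov–Fernique inequality, which allows a common drift, compares $G$ from both sides with $\{1+O(\epsilon)\}\sigma d^{-1/2}B$, where $\sigma^2=2\sqrt{2/\pi}$.

Let $g=(27/2)^{1/4}$. By Lemma 4.1, scaling and concentration, $d^{-1/2}\max_{|y|=v}B(y)\to g\sqrt v$ in $L^1$ for each $v$. By (19), finitely many radii suffice. Letting $\epsilon\to0$, we obtain
$$\Gamma_n\to\max_{v\ge0}\,(2\sigma g\sqrt v-v^2)=3(\sigma g/2)^{4/3}=9(4\pi)^{-1/3}.$$
Substitution in (6) gives (7). ∎
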